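# On the possible limit distributions of the Mann-Kendall tau for stationary Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamot, Thibeau-Sutre and Van Dooren showed that the normalized Mann-Kendall tau is not asymptotically Gaussian along upsampling sequences of Gaussian AR(1) and simple moving average (SMA) processes. We determine how far this failure can go for stationary Gaussian data. Any limit law must be symmetric with variance at most one, and we show that there is no other restriction. First, each such law is approximated arbitrarily well by limits along upsampling sequences in which a weakly correlated AR(1) or SMA process receives a stationary Gaussian perturbation of arbitrarily small variance. Second, we construct a single stationary Gaussian process, with correlations tending to zero, for which every such law is a subsequential limit. Its correlations can be kept below a prescribed positive non-increasing sequence if and only if that sequence does not decay polynomially. Under polynomial decay, every subsequential limit has a density and variance one. As a consequence, Chebyshev's inequality is asymptotically sharp for the Mann-Kendall test with exact variance: along a subsequence of sample sizes, a nominal level of 5% can correspond to a true level of 26%.

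## 1. Introduction

Trend tests based on the Mann-Kendall tau [Man45] usually handle autocorrelation by correcting the variance of the statistic and keeping Gaussian critical values [HR98, YW04]. Romano and Tirlea [RT24, Theorem 3.2] proved the necessary central limit theorem for stationary sequences without ties that have summable $\beta$-mixing coefficients and a positive limiting variance. For short persistent series, the exact distribution can be visibly different from a Gaussian [Ham09].

Gamot, Thibeau-Sutre and Van Dooren [GTV25] explained this difference through upsampling sequences of AR(1) and SMA processes. Along these sequences the variance of tau stays away from zero, so the normalized statistic is bounded and has no Gaussian limit. They proposed accepting the Gaussian approximation when the total autocorrelation $k_{\rm tot}$, or the relative window size, is small. They left open how much a departure from normality can damage the tests.

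In this article we ask which limits are possible for stationary Gaussian data. The only obvious constraints are symmetry and a variance of at most one. We prove that every law satisfying them can be approximated within the assumptions of [GTV25], by arbitrarily small perturbations of processes that pass their criteria (Theorem 1). All these laws also occur exactly, as subsequential limits for one fixed process (Theorem 2). Polynomial decay of the correlations, with any exponent, prevents this, and no weaker monotone bound does (Theorem 3 and Corollary 1).

Particular non-Gaussian limits are known for related statistics. Xie and Zhu [XZ26] obtained one for Kendall's tau between independent random walks. For $U$-statistics of long-memory Gaussian data with regularly varying correlations, the limits come from the leading terms of a Hermite expansion [DT89, LBMTR11]. Rosenblatt [Ros81] studied the effect of spectral singularities on nonlinear functionals of Gaussian sequences. Processes whose partial sums have a very large set of limit laws go back to Doeblin [Doe40]; see [Vol90, TW12] for stationary processes. In those constructions the summands can be designed freely. Here the statistic is fixed, the data are Gaussian, and only the correlation function can be chosen. To our knowledge, the set of possible limits in this setting has not been determined before.

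Section 2 gives the setting, Section 3 the results, and Section 4 their consequences for the level of the test.

## 2. Assumptions and examples

For a series $X=(X_i)$, write
$$
\tau_n(X)=\binom n2^{-1}\sum_{1\le i<j\le n}\operatorname{sgn}(X_j-X_i),
\qquad
T_n(X)=\frac{\tau_n(X)}{\sqrt{\mathbb V(\tau_n(X))}} .
$$
We use the two assumptions of [GTV25]. The first is in force throughout. The second concerns upsampling sequences, whose law depends on the length $n$.

**Assumption 1 (Stationarity).** The series is centred, Gaussian and stationary. Its autocorrelation at lag $h$ is denoted by $\rho(h)$.

**Assumption 2 (Renormalized correlation).** There is a function $\rho_\infty$ on $[0,1]$ such that $\operatorname{corr}(X^{(n)}_{i_n},X^{(n)}_{j_n})\to\rho_\infty(|x-y|)$ whenever $i_n/n\to x$ and $j_n/n\to y$.

Let $\mathcal M$ be the set of symmetric probability laws on $\mathbb R$ with variance at most one. It is weakly compact, and its weak topology is given by the Wasserstein distance $d_W(\mu,\nu)=\inf\mathbb E|U-V|$, where $U\sim\mu$ and $V\sim\nu$. Laws of variance exactly one are dense in $\mathcal M$, as one sees by adding two distant atoms of small mass.

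Since $-X$ and $X$ have the same law, the law of $T_n(X)$ belongs to $\mathcal M$. For an infinite sequence $X$, let $\mathcal L(X)\subseteq\mathcal M$ be the set of limits in distribution of subsequences of $T_n(X)$.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. If $\|F\|=1$ and $U\ne0$, the triangle inequality gives
$$
\big\|\,U/\|U\|-F\,\big\|\le2\|U-F\|. \tag{1}
$$
A *complex Gaussian* variable will always have independent $\mathcal N(0,1)$ real and imaginary parts.

**Definition 1 (Harmonic process).** A harmonic process is a finite sum
$$
S(t)=\sum_j\sigma_j\operatorname{Re}\big(\xi_je^{\mathrm i\omega_jt}\big),
$$
with real amplitudes $\sigma_j$, real frequencies $\omega_j$ and independent complex Gaussian $\xi_j$. It is stationary and Gaussian, with covariance $\sum_j\sigma_j^2\cos(\omega_jt)$ and variance $\mathbb V(S)=\sum_j\sigma_j^2$.

**Example 1 (Perturbed AR(1) process).** Let $0<k_{\rm tot}<1$, and let $W^{(n)}$ be the stationary Gaussian AR(1) process with unit variance and parameter $k_{\rm tot}^{1/(n-1)}$. Given an independent harmonic process $S$, put $X^{(n)}_i=W^{(n)}_i+S(i/n)$.

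**Example 2 (Perturbed SMA process).** Let $a>0$. Define $X^{(n)}$ in the same way, with $W^{(n)}$ the moving average of $\lfloor an\rfloor$ consecutive values of a Gaussian white noise, scaled to unit variance.

For $S=0$ these are the examples of [GTV25]. For every $S$ they satisfy Assumptions 1 and 2, and the perturbation changes each autocorrelation by at most $2\mathbb V(S)$.

## 3. Limit distributions of the normalized Mann-Kendall tau

The proofs are collected in Appendix A. We start from the fact that weakly correlated noise smooths the sign function. For independent standard Gaussian $G,G'$, put
$$
\Psi(x)=\mathbb E\operatorname{sgn}(x+G-G')=\frac1{\sqrt\pi}\int_0^xe^{-y^2/4}\,dy,
$$
$$
\Theta(S)=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\,\Psi\big(S(t)-S(s)\big)\,ds\,dt .
$$

**Lemma 1 (Smoothing by noise).** *Let $W$ satisfy Assumption 1, with unit variance and autocorrelation $\rho_W$. Let a harmonic process $S$ and random variables $S_1,\dots,S_n$ be jointly independent of $W$. Suppose that $\|S_i-S(t)\|\le\Delta$ whenever $(i-1)/n\le t\le i/n$. Then, for $n\ge2$ and an absolute constant $C$,*
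$$
\big\|\tau_n\big((W_i+S_i)_i\big)-\Theta(S)\big\|\le C\Delta+C\Big(\frac1n\sum_{h=0}^{n-1}|\rho_W(h)|\Big)^{1/2}.
$$

The main step is to show that $\Theta(S)$, after rescaling, can be given almost any symmetric law. The polynomial dependence on $\eta$ below is what leads to the exact decay threshold.

**Proposition 1 (Prescribing the law).** *Let $\mu\in\mathcal M$ have variance one and let $0<\varepsilon<1$. There is an integer $\kappa\ge1$ with the following property. For every sufficiently small $\eta>0$, there are a harmonic process $S$, a number $s_\eta\ge\eta^\kappa$ and a random variable $F^*$ with law $\mu$ such that*
$$
\mathbb V(S)\le\eta,\qquad \max_j|\omega_j|\le\eta^{-\kappa},\qquad \|\Theta(S)/s_\eta-F^*\|<\varepsilon .
$$

The process $S$ consists of two groups of sinusoids. The first is periodic and fast, so its local distribution of values does not change with time and it produces almost no trend. The second is much weaker and slightly detuned from the first. It moves the local distribution around small closed loops. Comparison of distributions by pairwise signs is not transitive (see [BH02]), so a closed loop can produce a net trend. After averaging over many loops, this trend is essentially a function of the first group alone, and we have considerable freedom in choosing that function. The idea of small fast loops leaving a second-order effect is familiar from rough path theory [FH14].

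**Theorem 1 (Upsampling sequences).** *Let $\mu\in\mathcal M$ and $\varepsilon>0$. There are a harmonic process $S$ with $\mathbb V(S)<\varepsilon$ and a number $\theta_0>0$ such that the following holds. In Example 1 with any $k_{\rm tot}<\theta_0$, and in Example 2 with any $a<\theta_0$, the statistic $T_n(X^{(n)})$ converges in distribution to a law $\nu$ with $d_W(\nu,\mu)<\varepsilon$.*

Thus the limit laws arising under Assumptions 1 and 2 are dense in $\mathcal M$. We next consider one fixed process observed over a growing period.

**Theorem 2 (One process with every limit law).**

*(a) Let $(r(h))_{h\ge1}$ be positive and non-increasing, with $\limsup_{h\to\infty}h^Dr(h)=\infty$ for every $D>0$. There is a stationary Gaussian sequence $X$, with a spectral density bounded away from zero, such that*
$$
|\rho(h)|\le r(h)\quad\text{for all }h\ge1,\qquad\text{and}\qquad\mathcal L(X)=\mathcal M .
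$$

*(b) For every $\mu\in\mathcal M$ and $\varepsilon>0$, there are $D>0$ and a stationary Gaussian sequence $X$ with $|\rho(h)|\le h^{-D}$ for $h\ge1$, such that $d_W(\nu,\mu)\le\varepsilon$ for some $\nu\in\mathcal L(X)$.*

For instance, (a) applies to $r(h)=10^{-8}\exp(-\sqrt{\log h})$. The condition on $r$ cannot be relaxed.

**Theorem 3 (Polynomial decay).** *Let $X$ be a stationary Gaussian sequence with $\rho(h)=O(h^{-D})$ for some $D>0$. Then every law in $\mathcal L(X)$ has variance one, has a density, and has an interval as its support.*

Theorems 2(a) and 3 together give the threshold.

**Corollary 1 (Decay threshold).** *Let $r$ be positive and non-increasing. A stationary Gaussian sequence with $|\rho(h)|\le r(h)$ for all $h\ge1$ and $\mathcal L(X)=\mathcal M$ exists if and only if there is no $D>0$ with $r(h)=O(h^{-D})$.*

## 4. Consequences for trend testing

### 4.1 The worst-case level

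Consider the test that rejects when $|T_n|>z$. It is an idealized modified Mann-Kendall test, in which the variance is known exactly. By Chebyshev's inequality, its level is at most $z^{-2}$. Gaussianity, stationarity and correlations tending to zero do not improve this bound, even in large samples.

**Corollary 2 (Sharpness of Chebyshev's inequality).** *Let $z\ge1$.*

*(a) For every $\varepsilon>0$, one can choose $S$ with $\mathbb V(S)<\varepsilon$ in Examples 1 and 2 so that $\liminf_n\mathbb P(|T_n|>z)>z^{-2}-\varepsilon$ for all sufficiently small $k_{\rm tot}$ or $a$.*

*(b) The process of Theorem 2(a) satisfies $\limsup_n\mathbb P(|T_n|>z)=z^{-2}$.*

*(c) Every stationary Gaussian sequence with polynomially decaying correlations satisfies $\limsup_n\mathbb P(|T_n|>z)<z^{-2}$. The supremum of the left-hand side over all such sequences, with all exponents allowed, is $z^{-2}$.*

Table 1 gives the values at the usual levels.

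| Nominal level | Gaussian critical value $z$ | Worst-case level $z^{-2}$ | Smallest critical value that is always valid |
|---|---|---|---|
| 10% | 1.645 | 37.0% | $\sqrt{10}\approx3.16$ |
| 5% | 1.960 | 26.0% | $\sqrt{20}\approx4.47$ |
| 1% | 2.576 | 15.1% | $10$ |

*Table 1: The two-sided Mann-Kendall test with exact variance, over stationary Gaussian data.*

### 4.2 A short series

The constructions above need extremely long series. If strong correlations are allowed, a level close to the worst case already occurs for $n=21$. Let $G_1,\dots,G_4$ be independent standard Gaussian variables, let $c=\cot(\pi/8)$, and define the stationary series
$$
X_i=G_1\cos\theta i+G_2\sin\theta i+(-1)^i\big(G_3\cos c\theta i+G_4\sin c\theta i\big),\qquad1\le i\le21 .
$$
Let $\theta\downarrow0$. A pair of indices of opposite parity then contributes $\pm\operatorname{sgn}G_3$, according to which index is even. These contributions cancel under the reflection $i\mapsto22-i$. The 55 odd pairs and the 45 even pairs remain, so almost surely
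$$
210\,\tau_{21}\longrightarrow55\operatorname{sgn}(G_2-cG_4)+45\operatorname{sgn}(G_2+cG_4).
$$
The two signs agree with probability $\frac2\pi\arctan(1/c)=\frac14$. The limit therefore has absolute value 100 with probability $1/4$ and 10 otherwise, and its variance is 2575. Since $100/\sqrt{2575}>1.97$, the true level of the nominal 5% test tends to 25%.

## Discussion

For stationary Gaussian data, the normalized least-squares slope is exactly Gaussian whenever its variance is positive. For the same class of data, the normalized Mann-Kendall tau can approach any symmetric law of variance at most one. The departure from normality found in [GTV25] is therefore part of a much wider phenomenon, and it can make the test reject five times too often.

Our results do not contradict the criteria of [GTV25], which were proposed for exact AR(1) and SMA models. Theorem 1 shows that they do not extend to any uniform neighbourhood of the corresponding correlation functions. Corollary 2 shows that a better variance estimate cannot repair the test over all stationary Gaussian processes.

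Some limitations should be kept in mind. The number $\theta_0$ in Theorem 1 depends on the target law and on the accuracy, and we have not tried to make it realistic. The limits in Theorem 2 are taken along subsequences, and we do not know which laws can be limits of the whole sequence for a fixed process. Finally, the perturbations have oscillating correlations, so our results do not determine the worst-case level when the correlation function is positive and decreasing.

## A. Proofs

Integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ and its powers are taken with respect to the uniform probability measure. The function $\Psi$ is odd, it is bounded together with each of its derivatives, and
$$
\Psi^{(2j+1)}(0)=(-1)^j\,\Gamma(j+\tfrac12)/\pi,\qquad j\ge0. \tag{A1}
$$

### A.1 Other lemmas

Let $Z_1,Z_2,\zeta_1,\zeta_2,\dots$ be independent complex Gaussian variables. Put $U_k(u)=\operatorname{Im}(Z_ke^{\mathrm iku})$ for $k=1,2$. Let $\mathcal I$ be the closed linear span in $L^2$ of the variables
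$$
I_{a,b}=\int_{\mathbb T}U_1(u)^{2a}\,U_2(u)^{2b+1}\,du,\qquad a,b=0,1,2,\dots
$$

**Lemma 2 (Approximation in law).** *For every $\mu\in\mathcal M$ and $\varepsilon>0$, some random variable with law $\mu$ lies at $L^2$ distance less than $\varepsilon$ from $\mathcal I$.*

*Proof.* For each $u$, the pair $(U_1(u),U_2(u))$ is standard Gaussian. Hence the map $\Lambda\psi=\int_{\mathbb T}\psi(U_1(u),U_2(u))\,du$ is a contraction from the Gaussian $L^2$ space of the plane into $L^2$. Polynomials are dense in the former space. So $\Lambda\psi\in\mathcal I$ whenever $\psi$ is square integrable, even in its first argument and odd in its second.

Write $Z_1=\mathrm iRe^{-\mathrm i\varphi}$ with $R>0$, so that $U_1(u)=R\cos(u-\varphi)$. The variable $G=U_2(\varphi)$ is standard Gaussian and independent of $R$. By the quantile transform, there is an odd function $g$ with $g(G)\sim\mu$.

Take $\chi\in C_c^\infty(0,\infty)$ and an odd $g_0\in C_c^\infty(\mathbb R)$, both real, and set
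$$
\psi_\lambda(y_1,y_2)=\sqrt{\pi\lambda|y_1|/2}\;\chi(|y_1|)\cos\big(\lambda|y_1|+\tfrac\pi4\big)\,g_0(y_2).
$$
Both $|U_1|$ and $U_2$ have period $\pi$. Therefore, with $dv$ denoting Lebesgue measure,
$$
\Lambda\psi_\lambda=\sqrt{\frac\lambda{2\pi}}\operatorname{Re}\Big(e^{\mathrm i\pi/4}\int_{-\pi/2}^{\pi/2}e^{\mathrm i\lambda R\cos v}f(v)\,dv\Big),
$$
where $f(v)=\sqrt{R\cos v}\,\chi(R\cos v)\,g_0(U_2(\varphi+v))$. The function $f$ is smooth and compactly supported in $(-\pi/2,\pi/2)$.

By stationary phase [Ste93, Chapter VIII, §1], the integral equals $\sqrt{2\pi/(\lambda R)}\,e^{\mathrm i(\lambda R-\pi/4)}f(0)+o(\lambda^{-1/2})$. Thus, almost surely,
$$
\Lambda\psi_\lambda-\chi(R)\cos(\lambda R)\,g_0(G)\longrightarrow0\qquad(\lambda\to\infty). \tag{A2}
$$
By van der Corput's lemma, the integral of $e^{\mathrm i\lambda R\cos v}$ over any subinterval of $[-\pi/2,\pi/2]$ has modulus at most $C(\lambda R)^{-1/2}$. Moreover $|f'|\le C(R+|Z_2|)$, and $f\equiv0$ unless $R\ge\min\operatorname{supp}\chi$. Integration by parts gives $|\Lambda\psi_\lambda|\le C(R+|Z_2|)$ uniformly in $\lambda$. So (A2) also holds in $L^2$.

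We can make $\|\chi(R)g_0(G)-g(G)\|$ arbitrarily small. Consequently the distance from $\cos(\lambda R)g(G)$ to $\mathcal I$ tends to zero as $\lambda\to\infty$. The same then holds for $p(\lambda R)g(G)$, where $p$ is any partial Fourier sum of $\operatorname{sgn}\cos$, because $p$ is a finite combination of the functions $\cos(k\,\cdot)$ with $k\ge1$.

Since $R$ has a density,
$$
\mathbb E\big(p(\lambda R)-\operatorname{sgn}\cos\lambda R\big)^2\longrightarrow\int_{\mathbb T}(p-\operatorname{sgn}\cos)^2,
$$
and this limit can be made arbitrarily small. By independence of $R$ and $G$, the distance from $\operatorname{sgn}(\cos\lambda R)\,g(G)$ to $\mathcal I$ tends to zero. This variable has law $\mu$ for every $\lambda>0$, since $\mu$ is symmetric. ∎

For $d\ge0$ and $x=(x_0,\dots,x_d)\in\mathbb T^{1+d}$, define
$$
Y_\eta(x)=\eta\operatorname{Re}(Z_1e^{\mathrm ix_0})+\eta^2\operatorname{Re}(Z_2e^{2\mathrm ix_0})+\eta\sum_{j=1}^d\operatorname{Re}(\zeta_je^{\mathrm ix_j})
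$$
and $H_\eta(x,y)=\Psi''(Y_\eta(x)-Y_\eta(y))$. The kernel $H_\eta$ is antisymmetric. For $m,m'\in\mathbb Z^{1+d}$, let $|m|$ denote the $\ell^1$ norm and put
$$
\widehat H_\eta(m,m')=\iint H_\eta(x,y)\,e^{\mathrm i(m\cdot x+m'\cdot y)}\,dx\,dy,
\qquad
A_m(\eta)=\iint H_\eta(x,y)\sin\big(m\cdot(x-y)\big)\,dx\,dy .
$$

**Lemma 3 (Leading Fourier coefficients).**

*(i) We have $\widehat H_\eta(0,0)=0$. As $\eta\to0$, $\|\widehat H_\eta(m,m')\|=O(\eta^{|m|+|m'|})$, and $\eta^{-2|m|}A_m(\eta)$ converges in $L^2$ to a limit $A_m$.*

*(ii) For every $F\in\mathcal I$ and $\varepsilon>0$, there are $d$ and a finite real linear combination of the $A_m$, $m\in\mathbb Z^{1+d}\setminus\{0\}$, at $L^2$ distance less than $\varepsilon$ from $F$.*

*Proof.* (i) The first statement follows from antisymmetry. For $0\le\eta\le1$, each derivative of $H_\eta$ in $\eta$ is bounded by a polynomial in $|Z_1|$, $|Z_2|$ and the $|\zeta_j|$. Taylor's formula therefore holds in $L^2$ to every order, uniformly in $(x,y)$. The coefficient of $\eta^k$ is a trigonometric polynomial whose frequencies $(m,m')$ satisfy $|m|+|m'|\le k$. This proves the other two statements.

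(ii) Let $k\ge1$, and let $J\subseteq\{1,\dots,d\}$ have $p\ge0$ elements. We compute $A_m$ for $m=(k,\mathbf 1_J)$. With $x=z+h/2$ and $y=z-h/2$,
$$
Y_\eta(y)-Y_\eta(x)=2\eta\sin\tfrac{h_0}2\,U_1(z_0)+2\eta^2\sin h_0\,U_2(z_0)+2\eta\sum_{j=1}^d\sin\tfrac{h_j}2\operatorname{Im}(\zeta_je^{\mathrm iz_j}).
$$
Expand $H_\eta$ in monomials of these $d+2$ summands and integrate in $z$. By the shifts $z_j\mapsto z_j+\pi$ and the oddness of $\Psi''$, only exponents of the form $2a,\ 2b+1,\ 2e_1,\dots,2e_d$ survive.

Such a term is a trigonometric polynomial of degree $a+2b+1$ in $h_0$ and of degree $e_j$ in $h_j$. It carries the factor $\eta^{2(a+2b+1)+2\sum e_j}$. It is orthogonal to $\sin(m\cdot h)$ unless $a+2b+1\ge k$ and $e_j\ge1$ for all $j\in J$. At order $\eta^{2(k+p)}$ we must therefore have $a+2b+1=k$ and $(e_j)=\mathbf 1_J$. In that case, reading off the coefficient of the highest frequency gives
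$$
\int\big(2\sin\tfrac{h_0}2\big)^{2a}(2\sin h_0)^{2b+1}\prod_{j\in J}\big(2\sin\tfrac{h_j}2\big)^2\,\sin(m\cdot h)\,dh=(-1)^{a+b+p}.
$$
Together with (A1), this yields
$$
A_m=\frac1\pi\prod_{j\in J}\frac{|\zeta_j|^2}4\sum_{a+2b+1=k}\frac{\Gamma(a+b+p+\frac32)}{(2a)!\,(2b+1)!}\,I_{a,b}. \tag{A3}
$$
This expression does not change when $d$ is increased.

Average (A3) over many disjoint sets $J$ of size $p$. By the law of large numbers and independence, the sum in (A3) belongs to the closed span of the $A_m$, for every $k\ge1$ and $p\ge0$.

For fixed $k$, the numbers $w=a+b+\frac32=k-b+\frac12$ appearing in that sum are distinct. Also $\Gamma(w+p)/\Gamma(w)$ is a monic polynomial of degree $p$ in $w$. By polynomial interpolation, a finite linear combination over $p$ isolates any one $I_{a,b}$. ∎

The last lemma is a variance computation in the manner of [BM83]. Put $r_{ijkl}=\operatorname{corr}(X_j-X_i,X_l-X_k)$ and, for odd $m$,
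$$
v_{n,m}=\binom n2^{-2}\sum_{i<j}\sum_{k<l}r_{ijkl}^{\,m}.
$$

**Lemma 4 (High-order terms of the variance).** *If $\rho(h)=O(h^{-D})$ with $D>0$, there are an odd integer $m_0$ and a constant $C$ such that, for every odd $m\ge m_0$,*
$$
\sup_n\,n\,v_{n,m}\le C,\qquad
\lim_{n\to\infty}n\,v_{n,m}=\frac43\,2^{-m}\sum_{h\in\mathbb Z}\rho(h)^m\in\Big[\tfrac23\,2^{-m},\;2\cdot2^{-m}\Big].
$$

*Proof.* If $|\rho(h)|=1$ for some $h\ne0$, then $|\rho|=1$ at all multiples of $h$, which is impossible. Hence $\sup_{h\ne0}|\rho(h)|<1$. We can therefore choose an odd $m_0$ with $m_0D>1$ and $\sum_{h\ne0}|\rho(h)|^{m_0}\le\frac12$.

Let $g=\min(|k-i|,|l-i|,|k-j|,|l-j|)$. The formula
$$
r_{ijkl}=\frac{\rho(l-j)-\rho(l-i)-\rho(k-j)+\rho(k-i)}{2\sqrt{1-\rho(j-i)}\sqrt{1-\rho(l-k)}}
$$
shows that $|r_{ijkl}|\le C(1+g)^{-D}$. At most $8n^3$ quadruples have a given value of $g$. Since $|r_{ijkl}|^m\le|r_{ijkl}|^{m_0}$, the uniform bound follows.

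For the limit, write
$$
\sum_{i<j}\sum_{k<l}r_{ijkl}^{\,m}=\frac14\sum_{i\ne j}\sum_{k\ne l}\operatorname{sgn}(j-i)\operatorname{sgn}(l-k)\,r_{ijkl}^{\,m}.
$$
The summand is invariant under $i\leftrightarrow j$ and under $k\leftrightarrow l$. Fix $g_1<g_2$. Quadruples with $g>g_1$ contribute at most $Cn^3\sum_{g>g_1}g^{-m_0D}$. Only $O(n^2)$ quadruples have two of their six pairwise distances at most $g_2$.

In each remaining quadruple, exactly one of the four distances defining $g$ is at most $g_1$, and the other five distances exceed $g_2$. By symmetry we may take the small one to be $|l-j|$ and drop the factor $\frac14$. Then $r_{ijkl}-\rho(l-j)/2$ tends to zero uniformly as $g_2\to\infty$. For fixed $h=l-j$,
$$
\sum_{i,j,k}\operatorname{sgn}(j-i)\operatorname{sgn}(j+h-k)=\sum_{j=1}^n(2j-n-1)^2+O(n^2)=\frac{n^3}3+O(n^2).
$$
Letting $n$, then $g_2$, then $g_1$ tend to infinity gives the stated limit. ∎

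### A.2 Proofs of the main text

**Proof of Lemma 1.** Condition on $S_1,\dots,S_n$, and put
$$
f_{ij}=\operatorname{sgn}(W_j-W_i+S_j-S_i)-\Psi(S_j-S_i).
$$
Then $|f_{ij}|\le2$. The product $f_{ij}f_{kl}$ would have mean zero if $W_i,W_j,W_k,W_l$ were replaced by four independent standard Gaussian variables.

Let $\varrho$ be the largest absolute value of the six correlations among $W_i,W_j,W_k,W_l$. The total variation distance between their joint law and $\mathcal N(0,I_4)$ is at most $C\varrho$. For $\varrho\le1/6$ this follows from Pinsker's inequality, as the relative entropy is $O(\varrho^2)$. For $\varrho>1/6$ it is trivial.

Each of the six pairs of indices is at a given distance $h$ for at most $2n^3$ quadruples. Hence
$$
\Big\|\tau_n-\binom n2^{-1}\sum_{i<j}\Psi(S_j-S_i)\Big\|^2\le\frac Cn\sum_{h=0}^{n-1}|\rho_W(h)| .
$$
Since $\Psi$ is odd, bounded and Lipschitz, the average on the left is within $C(\Delta+1/n)$ of $\Theta(S)$ in $L^2$. The term $1/n$ is absorbed because $\rho_W(0)=1$. ∎

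**Proof of Proposition 1.** By Lemmas 2 and 3, there are a variable $F^*\sim\mu$, an integer $d$ and a combination
$$
F=\sum_{l=1}^Lc_lA_{m_l},\qquad m_l\in\mathbb Z^{1+d}\setminus\{0\},
$$
with $\|F-F^*\|<\varepsilon/2$. As $A_{-m}=-A_m$, we may assume that all $c_l>0$. Put $M=\max_l|m_l|$. Constants $C$ in this proof depend only on these data.

*Step 1: the detuned sinusoids.* The equation $\tan(\delta/2)=\delta/2$ has a root in each interval $(2j\pi,(2j+1)\pi)$ with $j\ge1$. For such a root,
$$
\int_0^1(2t-1)e^{\mathrm i\delta t}\,dt=\frac{4\mathrm ie^{\mathrm i\delta/2}}{\delta^2}\Big(\sin\frac\delta2-\frac\delta2\cos\frac\delta2\Big)=0, \tag{A4}
$$
whereas
$$
\gamma(\delta):=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\sin\big(\delta(t-s)\big)\,ds\,dt=\frac{2(\delta-\sin\delta)}{\delta^2}\ge\frac1\delta .
$$
Fix an integer $N$. For $1\le l\le L$ and $1\le j\le N$, let $\delta_{lj}$ be the smallest root above $3^j\eta^{-(4M+1)l}$. For small $\eta$, any two of these numbers differ by a factor of at least 2. With new independent complex Gaussian variables $\xi_{lj}$, define
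$$
B(x,t)=\sum_{l,j}b_{lj}\operatorname{Re}\big(\xi_{lj}e^{\mathrm i(m_l\cdot x+\delta_{lj}t)}\big),
\qquad
b_{lj}^2=\frac{c_l\,\eta^{-2|m_l|}}{N\gamma(\delta_{lj})}\le\frac{c_l\,\eta^{-2|m_l|}\,\delta_{lj}}N .
$$
In what follows, unmarked integrals run over $(x,t)$ and $(y,s)$ in $\mathbb T^{1+d}\times[0,1]$. Put
$$
Q=\frac12\int\operatorname{sgn}(t-s)\,H_\eta(x,y)\,\big(B(x,t)-B(y,s)\big)^2 .
$$

*Step 2: the conditional mean of $Q$.* We have
$$
\tfrac12\,\mathbb E\big(B(x,t)-B(y,s)\big)^2=\sum_{l,j}b_{lj}^2\Big(1-\cos\big(m_l\cdot(x-y)+\delta_{lj}(t-s)\big)\Big).
$$
Only the part that is odd in $t-s$ contributes to the integral. So, by Lemma 3(i), as $\eta\to0$,
$$
\mathbb E(Q\mid Y_\eta)=\sum_{l,j}b_{lj}^2\,\gamma(\delta_{lj})\,A_{m_l}(\eta)=\sum_lc_l\,\eta^{-2|m_l|}A_{m_l}(\eta)\longrightarrow F\quad\text{in }L^2 .
$$

*Step 3: the conditional variance of $Q$.* Use indices $\alpha=(l,j,\pm)$, and let $-\alpha$ be the index with the opposite sign. Set $b_\alpha=b_{lj}$, $m_\alpha=\pm m_l$ and $\delta_\alpha=\pm\delta_{lj}$. Let $\xi_\alpha$ be $\xi_{lj}$ or its conjugate, according to the sign. Define
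$$
E(\delta,\delta')=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\,e^{\mathrm i(\delta t+\delta's)}\,ds\,dt .
$$
Then $E(0,0)=0$. Integrating first in the variable with the larger frequency gives $|E(\delta,\delta')|\le4/\max(|\delta|,|\delta'|)$.

The product $\operatorname{sgn}(t-s)H_\eta(x,y)$ is invariant under $(x,t)\leftrightarrow(y,s)$. Hence $Q=\frac14\sum_{\alpha,\beta}b_\alpha b_\beta q_{\alpha\beta}\,\xi_\alpha\xi_\beta$, where
$$
q_{\alpha\beta}=\widehat H_\eta(m_\alpha+m_\beta,0)\,E(\delta_\alpha+\delta_\beta,0)-\widehat H_\eta(m_\alpha,m_\beta)\,E(\delta_\alpha,\delta_\beta).
$$
The vector $(\xi_\alpha/\sqrt2)_\alpha$ is a unitary image of a real standard Gaussian vector. The variance formula for Gaussian quadratic forms therefore gives
$$
\mathbb E\,\mathbb V(Q\mid Y_\eta)\le C\sum_{\alpha,\beta}b_\alpha^2b_\beta^2\,\|q_{\alpha\beta}\|^2 . \tag{A5}
$$
Unless $\beta=-\alpha$, we have $|\delta_\alpha+\delta_\beta|\ge\frac12\max(|\delta_\alpha|,|\delta_\beta|)$. If $\beta=-\alpha$, the first term of $q_{\alpha\beta}$ vanishes. In all cases,
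$$
|q_{\alpha\beta}|\le8\,\frac{|\widehat H_\eta(m_\alpha+m_\beta,0)|+|\widehat H_\eta(m_\alpha,m_\beta)|}{\max(|\delta_\alpha|,|\delta_\beta|)} .
$$
We distinguish two cases.

- Suppose that $\alpha=(l,j,\pm)$ and $\beta=(l,j',\pm)$ have the same $l$, with any signs. Then $m_\alpha+m_\beta\in\{0,\pm2m_l\}$. By Lemma 3(i), the numerator has norm at most $C\eta^{2|m_l|}$. The corresponding term of (A5) is at most $CN^{-2}2^{-|j-j'|}$, and these terms sum to at most $C/N$.
- Suppose that the values of $l$ differ. The numerator is bounded, and the ratio of the smaller frequency to the larger is at most $2\cdot3^N\eta^{4M+1}$. These terms sum to at most $C\eta^{-4M}\,3^N\eta^{4M+1}=C3^N\eta$.

With Step 2, this gives $\limsup_{\eta\to0}\|Q-F\|^2\le C/N$. We now fix $N$ so large that
$$
\limsup_{\eta\to0}\|Q-F\|<\varepsilon/2 . \tag{A6}
$$

*Step 4: $Q$ is the leading term.* Let $K=2M+(4M+1)L$. Then $\sum b_{lj}^2$ and $\max\delta_{lj}$ are both $O(\eta^{-K})$. Put
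$$
\mathcal S(x,t)=Y_\eta(x)+\eta^{2K}B(x,t),\qquad
\Theta^*=\int\operatorname{sgn}(t-s)\,\Psi\big(\mathcal S(x,t)-\mathcal S(y,s)\big).
$$
Expand $\Psi$ around $Y_\eta(x)-Y_\eta(y)$, which does not depend on $s$ or $t$. The term of order zero vanishes because $\operatorname{sgn}(t-s)$ has integral zero. The term of order one vanishes by (A4), because $\int_0^1\operatorname{sgn}(t-s)\,ds=2t-1$. The term of order two is $\eta^{4K}Q$. Since $\Psi'''$ is bounded and $B$ is Gaussian with variance $O(\eta^{-K})$,
$$
\|\Theta^*-\eta^{4K}Q\|=O(\eta^{6K-3K/2})=o(\eta^{4K}). \tag{A7}
$$

*Step 5: from the torus to the time axis.* Let $P=\lceil\eta^{-4K-1}\rceil$ and $\omega=2\pi(P,P^2,\dots,P^{d+1})$. Define $S(t)=\mathcal S(\omega t,t)$. This is a harmonic process with variance $O(\eta^2)$ and frequencies $O(P^{d+1})$.

The map $(x,t)\mapsto\mathcal S(x,t)\in L^2$ has a Lipschitz constant that stays bounded as $\eta\to0$, because $\eta^{4K}\sum b_{lj}^2(|m_l|^2+\delta_{lj}^2)=O(\eta^K)$.

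Let $t$ be uniform on $[0,1]$, and let $t_i$ be the fractional part of $P^it$ for $0\le i\le d+1$. The integers $\lfloor Pt_i\rfloor$ are successive base-$P$ digits of $t$, so they are independent and uniform. Take independent uniform variables $V_i$ on $[0,1]$ and put $t_i'=(\lfloor Pt_i\rfloor+V_i)/P$. The $t_i'$ are independent and uniform, and $|t_i'-t_i|\le1/P$. This couples $(\omega t,t)$ with a uniform point of $\mathbb T^{1+d}\times[0,1]$ at distance $O(1/P)$.

Apply the same coupling to an independent $s$. The factor $\operatorname{sgn}(t-s)$ can change only if $s$ and $t$ have the same first digit, which has probability $1/P$. By Minkowski's inequality,
$$
\|\Theta(S)-\Theta^*\|=O(1/P)=o(\eta^{4K}). \tag{A8}
$$
The proposition follows from (A6)–(A8), with $s_\eta=\eta^{4K}$ and $\kappa=(4K+1)(d+1)+1$. ∎

**Proof of Theorem 1.** By density, we may assume that $\mu$ has variance one and that $\varepsilon<1$. Apply Proposition 1 with accuracy $\varepsilon/4$ and a small $\eta<\varepsilon$. This fixes $S$, $s_\eta$ and $F^*$.

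We realize all the $W^{(n)}$ on one probability space, independently of $S$. In Example 1, take $W^{(n)}_i=W((i-1)/(n-1))$, where $W$ is an Ornstein-Uhlenbeck process with covariance $k_{\rm tot}^{|t-s|}$. In Example 2, take a Brownian motion $\beta$, put $q_n=\lfloor an\rfloor$, and set
$$
W_i^{(n)}=\frac{\beta((i+q_n)/n)-\beta(i/n)}{\sqrt{q_n/n}},\qquad W(t)=\frac{\beta(t+a)-\beta(t)}{\sqrt a}.
$$
In both cases, $X^{(n)}_{\lceil nt\rceil}$ converges uniformly to $X(t)=W(t)+S(t)$ almost surely. For $s\ne t$, we have $X(s)\ne X(t)$ almost surely. By Fubini's theorem and dominated convergence, $\tau_n$ converges almost surely and in $L^2$ to
$$
\tau_\infty=\int_0^1\!\!\int_0^1\operatorname{sgn}(t-s)\operatorname{sgn}\big(X(t)-X(s)\big)\,ds\,dt .
$$
Letting $n\to\infty$ in Lemma 1 bounds $\|\tau_\infty-\Theta(S)\|$ by $C(\log(1/k_{\rm tot}))^{-1/2}$ in Example 1 and by $C\sqrt a$ in Example 2. Choose $\theta_0$ so that both bounds are below $s_\eta\varepsilon/4$.

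Then $\|\tau_\infty/s_\eta-F^*\|<\varepsilon/2$, and in particular $\|\tau_\infty\|>0$. So $T_n\to\tau_\infty/\|\tau_\infty\|$, and (1) shows that the law of this limit is within $\varepsilon$ of $\mu$. ∎

**Proof of Theorem 2.** Say that a sequence has *finite range* if only finitely many of its autocorrelations are non-zero.

*Step 1: one target law.* Let $\mu$ have variance one, let $0<\varepsilon<1$, and take $\kappa$ from Proposition 1 with accuracy $\varepsilon/4$. Let $W$ be any stationary Gaussian sequence with unit variance and finite range.

For a large integer $q$, put $\eta=q^{-1/(8\kappa)}$ and $n=\lceil\sqrt q\,\rceil$. Let $\sigma_j,\omega_j$ be the parameters of the corresponding process $S$. With independent complex Gaussian variables $\epsilon_{j,i}$, independent of $W$, define
$$
\xi_j(i)=\frac1{\sqrt q}\sum_{l=1}^q\epsilon_{j,i-l},\qquad
\widetilde S_i=\sum_j\sigma_j\operatorname{Re}\big(\xi_j(i)\,e^{\mathrm i\omega_ji/n}\big).
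$$
The sequence $\widetilde S$ is stationary and Gaussian, with covariance $(1-|h|/q)_+\sum_j\sigma_j^2\cos(\omega_jh/n)$. Its variance is at most $q^{-1/(8\kappa)}$, and its covariance vanishes for $|h|\ge q$.

Realize $S$ with $\xi_j=\xi_j(0)$. For $1\le i\le n$ and $(i-1)/n\le t\le i/n$,
$$
\|\widetilde S_i-S(t)\|\le\sqrt{2n/q}+\eta^{-\kappa}/n=O(q^{-1/4}).
$$
Lemma 1 gives $\|\tau_n(W+\widetilde S)-\Theta(S)\|=O(q^{-1/4})$, with a constant depending on $W$. On the other hand, $s_\eta\ge q^{-1/8}$. By (1), the law of $T_n(W+\widetilde S)$ is at distance less than $\varepsilon$ from $\mu$ for all sufficiently large $q$.

*Step 2: proof of (a).* Let $(\mu_k)_{k\ge1}$ list a countable dense set of laws of variance one, each infinitely often. Let $\varepsilon_k=1/(k+1)$, and let $\kappa_k$ be the exponent of Step 1 for $(\mu_k,\varepsilon_k)$.

Start from a standard Gaussian white noise $X^0$. Suppose that $X^{k-1}$ has been constructed, with finite range and variance $v\in[1,2-2^{1-k}]$, together with positive numbers $\beta_1,\dots,\beta_{k-1}$. Apply Step 1 to $W=X^{k-1}/\sqrt v$ and $(\mu_k,\varepsilon_k)$. Choose $q=q_k$ so large that its conclusion holds, that $n_k=\lceil\sqrt{q_k}\,\rceil$ exceeds the previous $n_j$, and that
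$$
2\,q_k^{-1/(8\kappa_k)}\le2^{-k}\min\big(1,\,r(q_k),\,\beta_1,\dots,\beta_{k-1}\big). \tag{A9}
$$
This is possible because $\limsup_qq^{1/(8\kappa_k)}r(q)=\infty$. Put $X^k=X^{k-1}+\sqrt v\,\widetilde S$. The law of $T_{n_k}(X^k)$ is then at distance less than $\varepsilon_k$ from $\mu_k$.

The vector $(X^k_1,\dots,X^k_{n_k})$ is non-degenerate, and $\tau_{n_k}$ is bounded and locally constant away from ties. So there is $\beta_k>0$ such that this strict inequality persists when any centred stationary sequence of variance at most $\beta_k$ is added to $X^k$. This completes the induction.

By (A9), $X^k$ converges in $L^2$ to a stationary Gaussian sequence $X$, and $X-X^k$ has variance at most $\beta_k$. Hence the law of $T_{n_k}(X)$ is within $\varepsilon_k$ of $\mu_k$ for every $k$. Since $\mathcal L(X)$ is closed, it equals $\mathcal M$.

The variance of $X$ is at least one and $r$ is non-increasing. So, for $h\ge1$,
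$$
|\rho(h)|\le\sum_{k:\,q_k>h}2^{-k}r(q_k)\le r(h).
$$
Finally, $X$ is an independent sum of white noise and finite-range sequences with summable variances. Its spectral measure therefore has a density, which is at least that of the white noise.

*Step 3: proof of (b).* By density, we may assume that $\mu$ has variance one and that $\varepsilon<1$. Repeat Step 2 with $(\mu_k,\varepsilon_k)=(\mu,\varepsilon)$ for all $k$. The exponent $\kappa_k=\kappa$ is now constant, so (A9) can be met with $r(h)=h^{-1/(16\kappa)}$. Any subsequential limit of $T_{n_k}(X)$ is within $\varepsilon$ of $\mu$. ∎

**Proof of Theorem 3.** Expand $\operatorname{sgn}=\sum_{m\text{ odd}}c_mh_m$ in orthonormal Hermite polynomials. Here $\sum_m c_m^2x^m=\frac2\pi\arcsin x$, so $\sum_m c_m^2=1$ and $c_m\ne0$ for every odd $m$.

The projection of $\tau_n$ on the $m$-th Wiener chaos has variance $c_m^2v_{n,m}$. Lemma 4 with $m=m_0$ therefore gives $\mathbb V(\tau_n)\ge c/n$ for some $c>0$ and all large $n$. We consider only such $n$.

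Put $p_{n,m}=c_m^2v_{n,m}/\mathbb V(\tau_n)$ for odd $m$, and $p_{n,m}=0$ otherwise. These numbers are non-negative and sum to one. For $m\ge m_0$, Lemma 4 gives $p_{n,m}\le Cc_m^2$ and $\limsup_np_{n,m}\le C2^{-m}$. Consequently
$$
\lim_{M\to\infty}\ \sup_n\sum_{m\ge M}p_{n,m}=0,\qquad
\limsup_{n\to\infty}\sum_{m\ge M}p_{n,m}\le C2^{-M}\quad(M\ge0). \tag{A10}
$$
Let $T_n$ converge in distribution to $\nu$ along a subsequence.

*Variance.* By the first part of (A10), $T_n$ is approximated in $L^2$, uniformly in $n$, by its projection on the chaoses of order at most $M$. By hypercontractivity [Jan97, Chapter 5], this projection has $L^4$ norm at most $3^{M/2}$. Hence $(T_n^2)$ is uniformly integrable, and $\nu$ has variance one.

*An analytic interpolation.* We adapt the classical link between spectral decay and analytic sample paths [Bel59]. Let $X'$ be an independent copy of $X$, and put
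$$
V_n(\theta)=\frac{\tau_n(X\cos\theta+X'\sin\theta)}{\sqrt{\mathbb V(\tau_n)}},\qquad\theta\in\mathbb T .
$$
This process is stationary in $\theta$, with covariance $\sum_mp_{n,m}\cos^m\theta$. Its Fourier coefficients $a_{n,k}$ thus satisfy $\mathbb E|a_{n,k}|^2\le\sum_{m\ge|k|}p_{n,m}$. By stationarity and Parseval's identity, for every $\theta$,
$$
\Big\|V_n(\theta)-\sum_{|k|<M}a_{n,k}e^{\mathrm ik\theta}\Big\|^2\le\sum_{m\ge M}p_{n,m}. \tag{A11}
$$
Along a further subsequence, $(a_{n,k})_{k\in\mathbb Z}$ converges in distribution to a sequence $(a_k)$. By (A10) and Fatou's lemma, $\mathbb E|a_k|^2\le C2^{-|k|}$. Hence $\sum_k(6/5)^{|k|}|a_k|<\infty$ almost surely, and $V(\theta)=\sum_ka_ke^{\mathrm ik\theta}$ is real analytic.

By (A10) and (A11), the finite-dimensional laws of $V_n$ converge to those of $V$. It follows that each $V(\theta)$ has law $\nu$, that $V(0)$ and $V(\pi/2)$ are independent, and that $V(\pi)=-V(0)$. In particular, for every Borel set $A$,
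$$
\nu(A)=\mathbb E\int_{\mathbb T}\mathbf 1_A(V(\theta))\,d\theta . \tag{A12}
$$

*Density.* A non-constant analytic function on $\mathbb T$ has finitely many critical points, so it spends zero time in any Lebesgue null set. If $V$ is constant, it vanishes identically, because $V(\pi)=-V(0)$. By (A12), $\nu$ is the sum of an absolutely continuous measure and an atom at zero of mass $p=\mathbb P(V\equiv0)$.

Independence gives $p\le\mathbb P(V(0)=V(\pi/2)=0)=p^2$, so $p\in\{0,1\}$. Since $\nu$ has variance one, $p=0$.

*Support.* Suppose that $\nu$ has mass on both sides of a non-empty open interval $A$. With positive probability, $V(0)$ and $V(\pi/2)$ lie on opposite sides of $A$. The continuous path $V$ then spends positive time in $A$, and (A12) gives $\nu(A)>0$. ∎

**Proof of Corollary 2.** For $\varepsilon>0$, the set
$$
\mathcal O_\varepsilon=\{\nu\in\mathcal M:\ \nu(|x|>z)>z^{-2}-\varepsilon\}
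$$
is open in $\mathcal M$, by the portmanteau theorem. It is not empty: for $w>z$ close to $z$, it contains the law with mass $1/(2w^2)$ at each of $\pm w$ and the remaining mass at zero. Theorems 1, 2(a) and 2(b) each provide limit laws in $\mathcal O_\varepsilon$. Together with Chebyshev's inequality, this proves (a), (b) and the second statement of (c).

For the first statement of (c), choose a subsequence along which $\mathbb P(|T_n|>z)$ tends to its upper limit and $T_n$ converges to a law $\nu$. By Theorem 3, $\nu$ has no atoms. The upper limit therefore equals $\nu(|x|>z)$, which is strictly smaller than $z^{-2}\int x^2\,d\nu=z^{-2}$. ∎
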